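# The Price of Anarchy of Heterogeneous Networks with Symmetric Link-Disjoint Reliability Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the formation game that Meirom, Mannor and Orda proposed for the Internet's Autonomous System (AS) topology. Major players have importance $A$ and pay $c_A$ per link, while minor players have importance one and pay $c_B$. Every player requires two link-disjoint paths to every other player, and there are no monetary transfers. In large networks, the best known bound on the price of anarchy is linear in $c_B$. Assuming at least three major players, $1<c_A\le c_B$ and $c_A<A/2$, we determine the price of anarchy up to an absolute constant, for every network size and failure frequency. In the large network limit it is $\Theta(\sqrt{c_A})$, regardless of $c_B$. Under the same assumptions, we obtain the same formula for the game without backup paths, and an upper bound for node-disjoint backup paths of positive weight.

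## I. Introduction

The Internet has no central designer. Its Autonomous Systems sign bilateral contracts, each weighing the price of a link against the routes it provides. They differ in importance and in resources, and they must stay connected when a link fails. Network formation games ask how costly the resulting topology can be. The standard measure is the *price of anarchy* (PoA), which compares the worst stable network with an optimal one.

For identical players with no reliability requirements, the answer is known. Corbo and Parkes [5] introduced a bilateral version of the game of Fabrikant et al. [4], based on pairwise stability [7]. With $N$ players and link price $1\le c\le N^2$, its price of anarchy is $\Theta(\min\{\sqrt c,N/\sqrt c\})$ [5], [6]. Later studies considered stronger forms of cooperation [8] and weighted links [9]. Kliemann [10] and Chauhan et al. [11] analyzed identical players who face the loss of a random link.

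The work closest to ours is that of Meirom, Mannor and Orda [1], which combines [2] and [3]. Their game has major and minor players, and charges each player for the lengths of a primary path and a disjoint backup path. Their price of anarchy theorem concerns the limit in which there are many major players and far more minor ones. If backup paths are required only to major players, the price of anarchy is unbounded. If they are required to all players (*symmetric* requirements), their proof gives $PoA\le 5c_B/2$. We know of no later improvement of this bound, and of no matching lower bound.

We settle the symmetric case up to constant factors. Throughout, there are no monetary transfers, there are at least three major players, $1<c_A\le c_B$, and $c_A<A/2$. The last condition is the one used in [1], [3] to obtain a clique of major players. Our contributions are the following.

- For link-disjoint paths, the setting of [1], we give matching upper and lower bounds for all network sizes and failure frequencies (Theorem 12). In the limit considered in [1], the linear bound becomes $\Theta(\sqrt{c_A})$.
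- We construct worst equilibria, up to a constant factor. They consist of ladders attached to a hub. Depending on the parameters, the major players are placed at the hub or at the far end of a ladder.
- For node-disjoint paths, the setting of [3], we obtain the large network bound $O(\sqrt{c_A}/\delta)$, where $\delta>0$ is the weight of the backup path (Proposition 13).
- We show that the formula of Theorem 12 also holds without reliability requirements (Proposition 14). This corrects the order $\Theta(c_B)$ stated for that game in [1].

Some of our tools are inherited. The quadratic benefit of a long shortcut is used in [1], [4], [5]. Charging links against a shortest-path tree goes back to [12]. Poor equilibria with long branches appear in [1], [6]. We also use short cycles in bridgeless graphs, as in [13], and the classical tools of Menger's theorem and ear decompositions [14]. The new difficulties are that the two-path distance need not be a metric, and that a slightly better backup path may improve a player's routes to almost the whole network.

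Section II presents the model. Section III contains the analysis, and Section IV concludes. Three graph-theoretic lemmas are proved in the Appendix.

## II. Model

We use the model of [1]. The players are the nodes of a simple graph $G$. There are $n_A$ *major* (type-A) players, forming the set $T_A$, and $n_B$ *minor* (type-B) players, forming the set $T_B$. A major player $u$ has weight $\omega(u)=A$ and link price $c_u=c_A$. A minor player has $\omega(u)=1$ and $c_u=c_B$. We assume

$$n_A\ge3,\qquad n_B\ge1,\qquad 1<c_A\le c_B,\qquad c_A<A/2. \tag{1}$$

Set $N=n_A+n_B$. Let $M=An_A$ be the total weight of the major players, and let $W=M+n_B$ be the total weight of all players. The hop distance is $d(u,v)$. The length of a path $P$ is $|P|$, and $P[x,y]$ is its segment between $x$ and $y$.

### A. Costs and stability

Unless stated otherwise, *disjoint* means link-disjoint. In the *node variant* it means that the paths also share no interior node. A graph is *survivable* if it has at least three nodes and every two are joined by two disjoint paths.

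The parameter $\delta\in[0,1]$ reflects the frequency of failures. We write $\theta=\delta/(1+\delta)\le1/2$.

**Definition 1.** The *reliable distance* between $u\ne v$ is
$$\rho(u,v)=\min\big\{(1-\theta)|P|+\theta|P'|\big\},$$
where the minimum is over ordered pairs $(P,P')$ of disjoint $u$–$v$ paths. We set $\rho(u,u)=0$. If there is no such pair, then $\rho(u,v)=Q$ when $u,v$ are connected and $\rho(u,v)=2Q$ when they are not, with a penalty $Q\to\infty$. The cost of player $u$ is
$$C(u)=c_u\deg(u)+\sum_w\omega(w)\rho(u,w),$$
and the social cost is $\mathcal S=\sum_uC(u)$.

This is the case $\tau=1$ of [1]. A minimizing pair is called *optimal*, and we always order it so that $|P|\le|P'|$. Adding a link never increases $\rho$, and $d\le\rho$.

Adjacent players have $\rho\ge1+\theta$, and non-adjacent players have $\rho\ge2$. We call two players *tight* if equality holds. Their reliable distance can then be lowered only by a new link between the two of them.

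The *gain* of $u$ from a new link $uv$ is
$$g(u,v)=\sum_w\omega(w)\big(\rho_G(u,w)-\rho_{G+uv}(u,w)\big).$$
Every term of this sum is nonnegative.

**Definition 2.** A network is *stable* if removing any link increases the cost of both its ends, and every non-adjacent pair satisfies $g(u,v)<c_u$ or $g(v,u)<c_v$. The $PoA$ is the largest social cost of a stable network, divided by the minimal social cost $\mathcal S_{optimal}$.

Our upper bounds use only the non-strict versions of these inequalities, so the treatment of ties is immaterial.

**Example 3.** Let $\delta=0$. Take a path $u,a,b,v$, and add one long path from $u$ to $b$ and another from $a$ to $v$. Then $\rho(u,a)=1$ and $\rho(a,v)=2$. However, in any disjoint $u$–$v$ pair both paths are long. Thus $\rho$ can violate the triangle inequality by an arbitrary factor.

### B. The depth parameter

Our bounds are expressed through
$$\Lambda_0=\max\Big\{\sqrt{c_A},\ \min\Big\{\sqrt{c_B},\frac{c_B}{M}\Big\}\Big\},\qquad \Lambda=\min\{\Lambda_0,n_B\}.$$
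The two terms of $\Lambda_0$ correspond to the two parties that may refuse a link between a major and a minor player. Note that $\Lambda\ge1$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

## III. Static analysis

We first find the optimal cost (Section III-A). We then bound the distances and link expenses in a stable network (Section III-B), and derive the price of anarchy (Section III-C). The last two subsections treat node-disjoint paths and the game without backup paths. Statements 4–7 are proved for both notions of disjointness.

### A. The type-A clique

The next two statements are essentially in [1]. We prove them in the form we need.

**Lemma 4.** *A stable network is survivable, and its major players form a clique.*

*Proof.* If the network is not survivable, then it is disconnected or has a bridge (in the node variant, a cut node). Hence some non-adjacent pair lacks two disjoint paths. Linking this pair gives each party a gain of at least $Q-N$, contradicting stability.

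Suppose two major players are not adjacent. Replacing the first path of their optimal pair by a direct link gives each a gain of at least $A(1-\theta)\ge A/2>c_A$. ∎

**Proposition 5.** *A stable network exists, and $\mathcal S_{optimal}=\Theta(NW+c_Bn_B)$.*

*Proof.* In a network with no penalties, all degrees are at least two and $\rho\ge1$ for distinct players. Hence $\mathcal S\ge(N-1)W+2c_Bn_B$.

Now take the type-A clique and link every minor player to the same two major players. All pairs are tight, so
$$\mathcal S\le2NW+c_An_A^2+4c_Bn_B\le3NW+4c_Bn_B.$$
Removing a link of a minor player imposes a penalty on both ends. Removing a clique link raises the distance cost of each end by at least $A(1-\theta)>c_A$. A missing link has a minor end, and by tightness the other end gains at most $1<c_A$ from it. Thus this network is stable. ∎

### B. Equilibria's properties

Throughout this subsection, $G$ is stable. We begin with hop distances. If failures are frequent, it suffices to shorten either path of a pair. If they are rare, we must shorten the primary path while controlling the backup.

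**Lemma 6.** *Every player is within $32\Lambda_0$ hops of every major player.*

*Proof.* Let $o$ be a major player, let $p$ be a player farthest from it, and set $r=d(o,p)$. We may assume $r\ge32$, so $p$ is minor. Let $t=\lfloor r/8\rfloor$, so that $t\ge r/10$. Let $(u,v)$ be either ordering of $\{o,p\}$. We claim that the link $uv$ lowers $\rho(u,w)$ by at least $r/10$ for at least $t$ players $w$.

*Case 1: $\theta\ge1/7$.* Let $w$ be one of the first $t$ nodes of a shortest path from $v$ to $u$. Let $(P,P')$ be an optimal $u$–$w$ pair, and let $x$ be the first node of the shortest path that lies on $P\cup P'$. Then $d(v,x)\le t-1$ and $d(u,x)\ge r-t$.

In a path of the pair that contains $x$, replace the segment from $u$ to $x$ by the link $uv$ followed by the shortest path up to $x$. The two paths remain disjoint, and one of them is shortened by at least $r-2t\ge3r/4$. Both paths have weight at least $\theta$, so $\rho(u,w)$ drops by at least $3r/28\ge r/10$.

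*Case 2: $\theta<1/7$.* Call $w$ *good* if $G+uv$ has disjoint $u$–$w$ paths $R,R'$ such that $R$ starts with $uv$, $|R|\le t$ and $|R'|\le t+4r$. A good node is within $t$ hops of $v$, so $\rho_G(u,w)\ge r-t$. Its new reliable distance is at most $t+4\theta r$. The drop is therefore at least $3r/4-4r/7\ge r/10$.

To find $t$ good nodes, take the subgraph $H$ of Lemma 17(b). If $u\in H$, then $H$ contains a $v$–$u$ path of length between $r$ and $t+3r$, and its first $t$ nodes are good.

Otherwise, $H$ has at least $t$ nodes, and $uv$ forms a fan to $H$ with a path $Z$ of length at most $r$. By Lemma 15, every $w\in H$ has a pair $(R,R')$ in $(H\cup Z)+uv$ with $R$ starting with $uv$. This graph has at most $t+4r$ nodes. If $|R|\le t$ for every $w$, all nodes of $H$ are good. If $|R|>t$ for some $w$, each of the first $t$ nodes $x$ after $u$ on $R$ is good: use $R[u,x]$ and a $u$–$x$ path contained in $R'\cup R[x,w]$.

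This proves the claim. Hence both $g(o,p)$ and $g(p,o)$ are at least $r^2/100$.

Next, let $w$ be a major player and $(P,P')$ an optimal $p$–$w$ pair, so $r-1\le|P|\le|P'|$. One of $P,P'$ is disjoint from the new path $p,o,w$ (the single link $po$ if $w=o$). Use that one as the backup and the new path as the primary. Then $\rho(p,w)$ drops by at least $(1-\theta)(|P|-2)\ge(r-3)/2$. Hence also $g(p,o)\ge Mr/10$.

By stability, either $g(o,p)\le c_A$, which gives $r\le10\sqrt{c_A}$, or $g(p,o)\le c_B$, which gives $r\le10\min\{\sqrt{c_B},c_B/M\}$. ∎

A small hop distance does not by itself imply a small reliable distance. The next lemma uses stability again to bound
$$L=\max\{\rho(o,v):o\in T_A,\ v\in T_A\cup T_B\}.$$

**Lemma 7.** $L=O(\Lambda)$.

*Proof.* Let $r\le32\Lambda_0$ be the largest hop distance from a major player to any player. Pairs of major players are tight, so fix a minor player $v$. Let $Z$ be a shortest path from $v$ to $T_A$, ending at $b$. Apply Lemma 16(b) to a triangle of the clique containing $b,w,w'$. This gives

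$$\rho(v,w')\le\rho(v,w)+r+3\qquad\text{for all }w\in T_A\setminus\{b\},\ w'\in T_A. \tag{2}$$

It thus suffices to bound $\lambda=\rho(v,o)$ for one major player $o\ne b$. Assume $\lambda\ge32r$. Then $v$ and $o$ are not adjacent, by Lemma 17(a).

Let $t=\lfloor\lambda/8\rfloor$, so $4\le t\le N$. Let $(u,u')$ be either ordering of $\{o,v\}$. Lemma 17(b) gives a survivable subgraph $H$ that contains $u'$ and has $h\le t+3r$ nodes. Since $h<\lambda$, we have $u\notin H$. Therefore $h\ge t$, and $uu'$ forms a fan to $H$ with a path $Z'$ of length at most $r$.

For every $w\in H$ other than the end of $Z'$, Lemmas 16(b) and 15 give
$$\rho_G(u,w)\ge\lambda-h-r,\qquad \rho_{G+uu'}(u,w)\le h+r.$$
The drop is at least $\lambda-2t-8r\ge\lambda/2$, and there are at least $t-1\ge\lambda/16$ such nodes. Hence both $g(o,v)$ and $g(v,o)$ are at least $\lambda^2/32$.

Now let $w\ne b$ be a major player. By (2), $\rho_G(v,w)\ge\lambda-r-3$. The path $Z$ and the link $vo$ form a fan to a triangle containing $b,o,w$, so $\rho_{G+vo}(v,w)\le r+3$. The drop is again at least $\lambda/2$. These players have total weight at least $2M/3$, so $g(v,o)\ge M\lambda/3$.

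As in Lemma 6, stability now gives $\lambda\le6\Lambda_0$. Together with (2), this proves $L=O(\Lambda_0)$.

Finally, Menger's theorem gives a fan from $v$ to the clique. Each of its paths has length at most $n_B$. Their ends and any given major player lie in a common triangle, so $L\le n_B+3$ by Lemma 15. ∎

In view of Example 3, we cannot bound the distance between two minor players by routing through a major one. We bound the sum of these distances instead. The idea is that a single refused link certifies a player's distances to all the minor players that it refuses.

**Lemma 8.** *The sum of $\rho(v,w)$ over unordered pairs of minor players is at most $(3L+1)n_B^2+c_Bn_B$.*

*Proof.* Fix a major player $o$. For every minor player $w$, fix an optimal pair $(P_w,P'_w)$ from $w$ to $o$. Then $|P_w|\le L$. Moreover,

$$\rho(w,x)\le L\qquad\text{for every }x\in P_w. \tag{3}$$

Indeed, for $x\ne w$, use $P_w[w,x]$ as the primary path and a path contained in $P'_w\cup P_w[x,o]$ as the backup. This only deletes links from the pair or moves them from weight $1-\theta$ to weight $\theta$.

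For a minor player $v$, let $U_v$ be the set of minor players $w\neq v$ that are not adjacent to $v$ and satisfy $g(v,w)\le c_B$. Suppose $U_v\neq\emptyset$. For $w\in U_v$, let $x(w)$ be the first node of $P_w$ that lies on $P_v$. Choose $w^*\in U_v$ for which $x(w^*)$ is farthest from $v$ along $P_v$.

The segments $P_v[v,x(w^*)]$ and $P_{w^*}[w^*,x(w^*)]$ meet only at $x(w^*)$. With the new link $vw^*$, they form a cycle of at most $2L+1$ nodes. By the choice of $w^*$, this cycle contains $v$ and *every* $x(w)$ with $w\in U_v$. Lemma 16(a) and (3) therefore give
$$\rho_{G+vw^*}(w,v)\le\rho_G(w,x(w))+2L+1\le3L+1\qquad(w\in U_v).$$
Consequently,
$$\sum_{w\in U_v}\big(\rho_G(v,w)-3L-1\big)\le g(v,w^*)\le c_B .$$

By stability, every non-adjacent minor pair has $w\in U_v$ or $v\in U_w$. Every adjacent pair has $\rho\le2L$, by Lemma 17(a). Summing over $v$ completes the proof. ∎

We turn to link expenses. Outside the clique, all but $2n_B$ links can be bypassed by a small survivable subgraph, so a player can justify only a few of them.

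**Lemma 9.** $\displaystyle\sum_{x\in T_B}c_B\deg(x)\le4c_Bn_B+2(4L+1)n_BW.$

*Proof.* *Step 1: a sparse set of links.* Take a breadth-first tree rooted at a major player $o$. Its depth is at most $L$, and it contains all links of $o$. A non-tree link closes a cycle of at most $2L+1$ nodes with the tree. Call the node of this cycle closest to $o$ the *top* of the link.

For every node $x$ that has a non-tree link, let $f(x)$ be one whose top is closest to $o$. For a major player $x\ne o$ we choose a link to a third major player, whose top is $o$. Let $K$ consist of the clique, the tree and all the links $f(x)$. At most $2n_B$ links of $K$ lie outside the clique.

Let $xy\notin K$ have top $z$. By the choice of $f$, the cycle of $f(x)$ contains $x$ and $z$, and the cycle of $f(y)$ contains $y$ and $z$. Their union $H$ is thus a survivable subgraph of $G-xy$. It contains $x$ and $y$, and has at most $h=4L+1$ nodes.

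*Step 2: charging.* Fix a minor player $x$ and, for every $w\ne x$, an optimal $w$–$x$ pair. Removing a link $xy\notin K$ changes $\rho(x,w)$ only if this pair uses $xy$. In that case we claim that the increase is at most $h$.

This is clear if $w\in H$. Otherwise, cut both paths at their first nodes in $H$. The remaining paths avoid $xy$, since both its ends lie in $H$. They form a fan from $w$ to $H$, and Lemma 15 proves the claim.

Each pair uses exactly two links at $x$. Hence the increases in the distance cost of $x$, summed over its links outside $K$, total at most $2hW$. By stability, each increase is at least $c_B$. So $x$ pays at most $2hW$ for its links outside $K$. All minor players together pay at most $4c_Bn_B$ for links in $K$. ∎

### C. Price of anarchy

We start with the lower bound. A stable network needs backup paths that are short enough to deter new links, yet it must contain no dispensable link. Two kinds of ladders together achieve this for all parameter values.

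**Lemma 10.** *If $\Lambda\ge60$, there is a stable network with $\mathcal S=\Omega(\Lambda n_BW)$.*

*Proof.* Let $k=\lfloor\Lambda/60\rfloor$, so $n_B\ge60k$. Set $s=1$ if $\theta W\ge2c_B/3$, and $s=2$ otherwise.

*The network.* One player $z$ serves as a hub. A *ladder of height $j$* has two *rails* $z,x_1,\dots,x_j$ and $z,y_1,\dots,y_j$. For every $i$ it has a *rung*, which is a path of length $s$ from $x_i$ to $y_i$. Its $(s+1)j$ nodes other than $z$ are minor players.

The major players form a clique, in which we fix two players $o,o'$. A *stub* is a minor player linked only to $o$ and $o'$. There are two placements of the clique.

- *Central placement*, used if $\Lambda\le\sqrt{c_A}$. The hub is $z=o$. Set $\beta=3k$.
- *Peripheral placement*, used otherwise, in which case $\Lambda\le\min\{\sqrt{c_B},c_B/M\}$. The hub is a minor player, and one ladder of height $k$ is extended by the links $x_ko$ and $y_ko'$. Set $\beta=3k+M+2$.

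The remaining minor players form as many ladders of height $k$ as possible, then at most one shorter ladder, and at most two stubs.

A *branch* is a component of $G-z$. A branch containing a ladder has weight at most $\beta$. The only other branch is the *core branch* of the central placement, which consists of the stubs and the major players other than $z$. In both placements,

$$42k\beta\le c_B. \tag{4}$$

In the central placement this follows from $126k^2\le c_A$. In the peripheral one, $M>6$ gives $42k\beta\le126k^2+56kM\le(126/3600+56/60)c_B$.

*Distances.* Call $\ell(u)=d(u,z)$ the *level* of $u$. If $z$ separates $u$ from $w$, or $w=z$, then pairs of paths can be split and concatenated at $z$. So, in the absence of penalties,

$$\rho(u,w)=\rho(u,z)+\rho(z,w). \tag{5}$$

A rail node of level $i$ has disjoint paths to $z$ of lengths $i$ and $i+s$. Every other node $u\ne z$ has such paths of lengths $\ell(u)$ and at most $\ell(u)+1$. Hence

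$$\rho(u,z)\le\ell(u)+\theta s. \tag{6}$$

Also $\rho(u,z)\le k+2$ for all $u$, since the only nodes above level $k+1$ have two disjoint paths to $z$ of length $k+2$. Two nodes of the same branch lie in a survivable subgraph with at most $3k+5$ nodes. Together with (5), this shows that all reliable distances are at most $7k$.

*No link is removed.* Clique links are kept, as in Proposition 5. Every other link, except a rung with $s=1$, belongs to a cut of two links. Its removal imposes a penalty on both ends.

Let $s=1$, and remove the rung $x_iy_i$. We may assume that $x_i$ still has two disjoint paths to $z$, as otherwise it pays a penalty. One of them starts with a step to a node of level $i+1$, whose only neighbor of level $i$ is $x_i$. This path has length at least $i+3$, and the other has length at least $i$. By (6), $\rho(x_i,z)$ rises by at least $2\theta$. By (5) and (4), the distance cost of $x_i$ rises by at least
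$$2\theta(W-\beta)\ge\tfrac43c_B-\beta>c_B.$$
The same holds for $y_i$.

*No link is added.* Let $u,v$ be non-adjacent.

Suppose first that the placement is central, and that $u$ is the hub or lies in the core branch. All pairs among the hub and the core branch are tight. If $v$ lies in a ladder, then by tightness and (5), $u$ gains only on targets in that ladder. So $g(u,v)\le3k\cdot7k<c_A$. Otherwise $u$ and $v$ both lie in the core branch. Then one of them is a stub, and the other gains at most $1<c_A$.

In the remaining cases, each of $u,v$ is a minor hub or lies in a branch containing a ladder. We can name them so that $u$ is minor and $\ell(u)\le\ell(v)$. Indeed, in the peripheral placement $o,o'$ have level $k+1$ and the other major players have level $k+2$. The only minor players above level $k+1$ are the stubs, which have level $k+2$ and are adjacent to $o,o'$.

A $u$–$z$ pair that uses the new link has one path of length at least $\ell(u)+1$ and another of length at least $\ell(u)$. By (6), $\rho(u,z)$ drops by at most $\theta(s-1)$. By (5), the same holds for every target outside the branches of $u$ and $v$. Those branches have total weight at most $2\beta$. By (4) and the choice of $s$,
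$$g(u,v)\le\theta(s-1)W+14k\beta<\tfrac23c_B+\tfrac13c_B=c_B.$$
The network is therefore stable.

*Social cost.* At least $n_B-6k\ge0.9n_B$ minor players lie in non-extended ladders of height $k$. At least half of them have level at least $k/2$. Each such player has distance cost at least $(k/2)(W-3k)\ge kW/4$. Thus $\mathcal S\ge kn_BW/10$, and $k\ge\Lambda/120$. ∎

The upper bound follows from Section III-B.

**Lemma 11.** *Every stable network has $\mathcal S=O(NW+c_Bn_B+\Lambda n_BW)$.*

*Proof.* Links and distances inside the clique contribute $n_A(n_A-1)(c_A+A(1+\theta))\le2NW$. Distances between major and minor players contribute at most $(A+1)n_An_BL\le2Ln_BW$. Distances among minor players contribute $O(Ln_BW+c_Bn_B)$, by Lemma 8.

Every link outside the clique has a minor end, and $c_A\le c_B$. So these links contribute at most twice the bound of Lemma 9. Finally, $L=O(\Lambda)$ by Lemma 7. ∎

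We can now state the main result.

**Theorem 12.** *Assume (1), symmetric link-disjoint reliability requirements, and no monetary transfers. For every $\delta\in[0,1]$,*
$$PoA=\Theta\left(1+\frac{\Lambda\,n_BW}{NW+c_Bn_B}\right),$$
*with constants independent of all parameters. In particular:*

*A) For every network size, $PoA=O(\sqrt{c_B})$.*

*B) If $n_B\ge\max\{n_A,c_B\}$, then*
$$PoA=\Theta\left(\sqrt{c_A}+\min\left\{\sqrt{c_B},\frac{c_B}{An_A}\right\}\right).$$

*C) If, in addition, $An_A\ge c_B/\sqrt{c_A}$, then $PoA=\Theta(\sqrt{c_A})$. This includes the limit $n_B\gg n_A\gg1$ with fixed prices.*

*Proof.* The upper bound follows from Lemma 11 and Proposition 5. If $\Lambda\ge60$, the lower bound follows from Lemma 10, Proposition 5 and $PoA\ge1$. If $\Lambda<60$, the displayed expression is $\Theta(1)$, and $PoA\ge1$ suffices.

Part A holds because $\Lambda\le\sqrt{c_B}$. Under the hypothesis of part B, we have $\Lambda=\Lambda_0$ and $n_BW\le NW+c_Bn_B\le3n_BW$. Part C is a special case of part B. ∎

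Part B quantifies the benefit of a heavy core. As the total weight of the major players grows from $\sqrt{c_B}$ to $c_B/\sqrt{c_A}$, the price of anarchy falls from order $\sqrt{c_B}$ to order $\sqrt{c_A}$.

### D. Node-disjoint paths

For the node variant we prove an upper bound only.

**Proposition 13.** *Assume (1), symmetric node-disjoint requirements, no monetary transfers, and $\delta>0$. Then*
$$PoA=O\left(1+\frac1\delta\cdot\frac{\Lambda\,n_BW}{NW+c_Bn_B}\right).$$
*In particular, $PoA=O(\sqrt{c_A}/\delta)$ whenever $An_A\ge c_B/\sqrt{c_A}$.*

*Proof.* Statements 4–7 hold in this variant, so we need only replace Lemmas 8 and 9. Fix two major players $o,o'$. For a major player $v$, let $H_v$ be a triangle of the clique containing $v,o,o'$. For a minor player $v$, let $H_v$ be the union of the link $oo'$ and the two cycles formed by optimal pairs from $v$ to $o$ and from $v$ to $o'$.

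Each of these cycles has at most $L/\theta$ nodes. The graph $H_v$ has no cut node: after deleting $v$, the cycles remain joined by $oo'$, and after deleting any other node, they remain joined at $v$. Any two graphs $H_x,H_y$ share $o$ and $o'$. Their union is therefore survivable, with at most $h=4L/\theta$ nodes. In particular $\rho(x,y)\le h$, which replaces Lemma 8.

Let $K$ consist of the clique and, for each minor player $v$, the at most four links of $H_v$ at $v$. If $xy\notin K$, then $H_x\cup H_y$ avoids $xy$. Step 2 of Lemma 9 applies with this subgraph. The two truncated paths there have distinct ends, because the path through $xy$ stops before it reaches $x$. So the minor players pay at most $8c_Bn_B+2hn_BW$ for links.

Since $\theta\ge\delta/2$, summing as in Lemma 11 completes the proof. ∎

### E. The effect of survivability

The *basic game* of [1] has no backup paths. It is obtained by replacing $\rho$ with $d$, with a penalty only for disconnection. The reliability requirement turns out not to change the order of the price of anarchy.

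**Proposition 14.** *Under (1) and without monetary transfers, the conclusions of Theorem 12 hold for the basic game.*

*Proof.* Stable networks are connected and contain the type-A clique, as in Lemma 4. Attaching all minor players to one major player gives a stable network. As in Proposition 5, it shows that $\mathcal S_{optimal}=\Theta(NW+c_Bn_B)$.

Let $p$ be farthest from a major player $o$, at distance $r$. Suppose $r\ge6$. For each end of the link $op$, the distances to the nodes of a shortest $o$–$p$ path drop by a total of at least
$$\sum_{j\ge0}\max\{r-1-2j,0\}\ge(r^2-1)/4.$$
The distance from $p$ to every major player drops by at least $r-3$. Stability gives $r=O(\Lambda_0)$. Also $r\le n_B+1$, so all distances are at most $2r=O(\Lambda)$.

A breadth-first tree rooted at $o$ has $n_B$ links outside the clique. Removing a non-tree link raises any distance by at most $2r$. A shortest path from $x$ uses one link at $x$, so by stability $x$ pays at most $2rW$ for non-tree links. This gives the bound of Lemma 11.

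For the lower bound, let $\Lambda\ge60$. In Lemma 10, use lines of $k$ minor players hanging from the hub in place of ladders, with at most one shorter line and no stubs. In the peripheral placement, link the far end of one full line to $o$. All links outside the clique are bridges, so no link is removed.

For a missing link, an end of lowest level gains nothing outside the two branches involved. In the central placement, a major end gains at most $7k^2<c_A$. In all other cases there is a minor end of lowest level, and it gains at most $14k\beta<c_B$. The network is thus stable, and the estimate of its social cost is unchanged. ∎

In [1], the price of anarchy of the basic game is stated to be $\Theta(c_B)$ when $c_B<A$ and $n_B\gg n_A\gg1$. Proposition 14 shows that, under (1), the correct order there is $\Theta(\sqrt{c_A})$.

## IV. Conclusions

How much is lost when heterogeneous players build a reliable network on their own? For symmetric link-disjoint requirements, under (1) and without transfers, Theorem 12 gives the answer up to a constant factor. Neither the failure frequency nor the reliability requirement itself affects its order. In large networks with a heavy core, the loss is governed by the link price of the major players alone.

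We have not determined the leading constant. We also leave open whether the factor $1/\delta$ is needed for node-disjoint paths, and what the tight bound is for all network sizes when monetary transfers are allowed.

## Appendix: Preliminaries

Here $G$ is any survivable graph, and stability is not used. Except for Lemma 16(a), the statements hold for both notions of disjointness. By Menger's theorem, a connected graph with at least three nodes is survivable exactly when it has no bridge (in the node variant, no cut node).

A *fan* from $u$ to a subgraph $H$ not containing $u$ is a pair of disjoint paths from $u$, each meeting $H$ only at its last node. In the node variant the two last nodes must differ.

**Lemma 15.** *Let $H$ be a survivable subgraph with $h$ nodes, and let $(P,P')$ be a fan from $u$ to $H$. For every $w\in H$, the fan extends inside $H$ to a pair of disjoint $u$–$w$ paths. In particular,*
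$$\rho(u,w)\le(1-\theta)|P|+\theta|P'|+h.$$

*Proof.* Add to $H$ an auxiliary node joined to the ends of $P$ and $P'$, by parallel links if they coincide. This creates no bridge (in the node variant, no cut node). Menger's theorem gives two disjoint paths from the auxiliary node to $w$. Their parts inside $H$ are the required extensions, and each has length less than $h$. ∎

**Lemma 16.** *Let $H$ be a survivable subgraph with $h$ nodes, and let $w,w'\in H$.*

*(a) For link-disjoint paths, $\rho(u,w')\le\rho(u,w)+h$ for every $u$.*

*(b) Let $u\notin H$, and let $Z$ be a path from $u$ that meets $H$ only at its last node $b$. If $w\ne b$, then $\rho(u,w')\le\rho(u,w)+h+|Z|$.*

*Proof.* If $u\in H$, then $\rho(u,w')<h$. Otherwise, cut the paths of an optimal $u$–$w$ pair at their first nodes in $H$. If the result is a fan, Lemma 15 applies. This always happens for link-disjoint paths, which proves both parts in that case.

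In the node variant, the only other possibility is that both paths meet $H$ only at $w$. Let $x$ be the last node of $Z$ that lies on either path. Since $b\ne w$, we have $x\notin H$. In one path containing $x$, replace the part after $x$ by $Z[x,b]$. This produces a fan and adds at most $|Z|$ to its weighted length. Apply Lemma 15. ∎

The last lemma builds a survivable subgraph of nearly any prescribed size around a given node.

**Lemma 17.** *Suppose every node is within $r$ hops of a node $o$.*

*(a) Every link lies on a cycle with at most $2r+1$ nodes.*

*(b) Let $u,v$ be distinct and non-adjacent with $o\in\{u,v\}$, and let $3\le t\le N$ be an integer. There is a survivable subgraph $H$ of $G$ that contains $v$, has at most $t+3r$ nodes, and satisfies one of the following:*

- *$u\in H$;*
- *$u\notin H$, $H$ has at least $t$ nodes, and in $G+uv$ the link $uv$ and some path of length at most $r$ form a fan from $u$ to $H$.*

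*Proof.* (a) Take a breadth-first tree rooted at $o$. Every non-tree link closes a cycle with at most $2r+1$ nodes. A tree link is not a bridge, so it lies on one of these cycles.

(b) Let $Y$ be a shortest $u$–$v$ path, so $2\le|Y|\le r$.

*Link-disjoint paths.* Start with $H=\{v\}$. While $H$ has fewer than $t$ nodes, choose a link leaving $H$ and add a cycle through it, as given by (a). Each step adds between $1$ and $2r$ nodes, and keeps $H$ connected and bridgeless. If $u\notin H$ at the end, the part of $Y$ up to its first node in $H$ completes the fan.

*Node-disjoint paths.* Start with $H$ equal to the last link $bv$ of $Y$. We maintain a node $b\ne v$ of $Y$ such that the nodes of $H$ on $Y$ are exactly those of $Y[b,v]$. While $b\ne u$ and $H$ has fewer than $t$ nodes, enlarge $H$ as follows.

Take a breadth-first forest of $G$ whose roots are the nodes of $H\cup Y$. Its depth is at most $r$, since $o$ is a root. Let $X$ be the set of nodes in the trees rooted in $H-b$. Then $v\in X$ and $u\notin X$. As $G-b$ is connected, there is a link $pq$ with $p\in X$ and $q\notin X\cup\{b\}$.

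Let $x\in H-b$ and $y\in Y[u,b]$ be the roots of $p$ and $q$. Follow the forest from $x$ to $p$, cross $pq$, follow the forest from $q$ to $y$, and continue along $Y[y,b]$. This is a path between two distinct nodes of $H$, and its interior lies outside $H$. The interior contains $q$ and has at most $3r$ nodes. Add this path to $H$, and replace $b$ by $y$.

At least one step is performed. The first turns $H$ into a cycle, and later steps keep it survivable. At the end, $H$ has at most $t+3r$ nodes. Either $b=u$, or $H$ has at least $t$ nodes and $Y[u,b]$ completes the fan. ∎
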